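# The price of tractability under potentially heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations a polynomial-time learner needs for risk minimization with convex losses in dimension $d$, when the only assumption on the data is a bound on the $p$-th moment of the loss. Unless $\mathsf{NP}=\mathsf{RP}$, the answer for accuracy $\varepsilon$ and confidence $1-\delta$ is
$$\frac{d+\log(1/\delta)}{\varepsilon^{2}}+\frac{d\,\log(1/\delta)}{\varepsilon^{p/(p-1)}},$$
up to a logarithm and an arbitrarily small power of $d$. With unlimited computation, dimension and confidence only add, so their product is a purely computational cost. The lower bound holds for the hinge loss on a fixed family of tractable polytopes, and shows that splitting the data and validating is essentially optimal when $p\le 2$. The upper bound comes from one procedure that needs no assumption on gradients and no knowledge of the tails. A polynomial gap persists for every stretched-exponential tail and disappears at exponential tails.

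## 1 Introduction

A learning guarantee is of limited use if the learner it describes cannot be run. We study this issue for risk minimization over a convex set $\mathcal W\subset\mathbb R^d$. The risk is
$$R(w)=\mathbf E_P\,\ell(w;Z),\qquad R^*=\min_{w\in\mathcal W}R(w),$$
where the loss $\ell$ is non-negative and convex in $w$. A learner sees $n$ independent draws from $P$ and returns $\widehat w\in\mathcal W$. We want
$$\mathbf P\{R(\widehat w)-R^*>\varepsilon\}\le\delta$$
for all $P$ in a large class, with $n$ as small as possible.

Holland [20] assesses such guarantees by their transparency (can the output be computed?), their strength, and the scalability of the learner. He observes that the strongest guarantees under heavy tails belong to estimators with no known efficient implementation. The goal he sets is to find the strongest guarantee available to a tractable learner which knows only that
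$$\sup_{w\in\mathcal W}\mathbf E_P\,\ell(w;Z)^p\le\sigma^p.\tag{1}$$
His own theorems require smoothness and control of the gradients in addition.

**Our problem setting.** We take this goal literally. Losses are convex, (1) holds for some $p>1$, and "tractable" means polynomial time. The gradients are unrestricted, and $\sup_w\ell(w;Z)$ may be far larger than $\sigma$. Since empirical risk minimization is a convex program here, one might expect computation to cost nothing statistically. We show that it costs a factor of $d$ in the confidence term.

## 2 Context and contributions

Throughout, $L=\log(1/\delta)$.

**Robust risk minimizers: strong, but without algorithms.** Minimizers of robust risk estimates [6, 21] and tournament procedures [24] have error bounds in which a complexity term and a confidence term are added. Their defining optimization problems are non-convex even for convex losses. For Euclidean mean estimation, Hopkins [19] showed that the additive rate can nevertheless be attained in polynomial time.

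**Divide and conquer: tractable, but multiplicative.** One can train on about $L$ disjoint blocks and then merge or validate the candidates [26, 25, 18, 20]. This preserves tractability, but multiplies the sample size by $L$.

**Robust gradient methods: stronger assumptions.** Clipped stochastic gradient methods have high-probability guarantees when the gradients have bounded moments [14], and recent analyses reduce the coefficient of $L$ [11, 22]. Zhang et al. [31] obtain the optimal additive rate under norm and directional moments of the gradient noise, with unrestricted computation. These results do not determine what is possible under (1) alone.

**Lower bounds: evidence from other models.** Cherapanamjeri et al. [9] ask whether heavy-tailed estimation has a trade-off between computation and confidence. They give low-degree evidence of one within the median-of-means framework, for covariance estimation and regression. Hopkins and Li [17] obtain barriers for adversarial contamination from small-set expansion. Such barriers do not transfer automatically, since heavy tails can be easier than contamination [10]. Blanc et al. [5] base sample–time trade-offs on $\mathsf{NP}$-hardness for Boolean concept classes.

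**Our contributions.**

- We give one polynomial-time procedure that attains the sample size in the abstract for every $p>1$, up to a factor $\log n$. It also adapts to lighter tails (Theorem 2).
- We prove that the product $dL$ cannot be replaced by $d^{1-\alpha}L$ for any $\alpha>0$, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 4). For example, at constant accuracy and $\delta=e^{-d}$, an unrestricted learner needs $O(d)$ observations, while a tractable one needs $d^{2-\alpha}$. This holds however large $p$ is.
- For tails of the form $\exp(-t^\theta)$, we show that a polynomial gap exists exactly when $\theta<1$, under the same hypothesis.

The lower bound needs non-linear losses. For affine losses with finite variance, $\sqrt d\,L$ can replace $dL$ (Remark 8). Our main new device is a cancellation between two U-statistics of consecutive orders (Lemma 7), which lets a hinge loss pass this barrier.

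Several other ingredients are borrowed. Hiding a unique satisfying assignment behind a list-decodable code is an idea of Dobzinski and Vondrák [12]. Our code combines those of [27, 15], in the spirit of extractor codes [29]. Our sub-process is mirror descent with the entropic barrier [8], analyzed with local norms [1] and the type of stopping argument used for clipping [14]. Proposition 1 is a PAC-Bayesian truncation argument in the manner of Audibert and Catoni [3].

## 3 Theoretical analysis

### 3.1 Preliminaries

**Notation.** Write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, $p'=p/(p-1)$ and $H=d\log n$. We assume $n\ge3$ and $\delta\le1/4$. The Euclidean norm is $\|\cdot\|$. Constants $C,c>0$ may change from line to line. They depend only on $p$ or $\theta$, and in section 3.4 also on the fixed parameters of the construction. Proofs end with $\square$ and remarks with $\blacksquare$. Lemmas are proved in the appendix.

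**Technical conditions.** The set $\mathcal W$ is convex and compact. For upper bounds we work in its affine hull, so we may assume it has an interior. Each $\ell(\cdot;z)$ is convex on $\mathbb R^d$ and non-negative on $\mathcal W$. By Fatou's lemma $R$ is lower semicontinuous, so it has a minimizer $w^*$. We use one of two tail conditions.

- **A1$(p,\sigma)$**, for $p>1$: $\ \|\ell(w;Z)\|_{L^p}\le\sigma$ for all $w\in\mathcal W$.
- **A2$(\theta,\sigma)$**, for $0<\theta\le1$: $\ \|\ell(w;Z)\|_{L^j}\le\sigma j^{1/\theta}$ for all $j\ge1$ and $w\in\mathcal W$.

A1 is (1). A2 describes tails of order $\exp(-c(t/\sigma)^\theta)$, and $\theta=1$ covers bounded, sub-Gaussian and sub-exponential losses. Set $q=\min\{p,2\}$ under A1 and $q=2$ under A2.

For upper bounds, $\mathcal W$ is given by a separation oracle with inner and outer balls, and we can evaluate each observed loss and a subgradient. After a polynomial-time affine transformation [13, Sec. 4.6], $\mathcal W$ contains the unit ball and lies in the concentric ball of radius $2d^{3/2}$.

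**Choice of sub-process.** Let $\mathcal K=(1-1/n)\mathcal W$. For $S\in\mathbb R^d$, let $\rho_S$ be the density on $\mathcal K$ proportional to $e^{-\langle S,v\rangle}$, with mean $m_S$ and covariance $\Sigma_S$. Call a pair $(w,\widehat\Sigma)$ *accurate for $S$* if $w\in\mathcal K$,
$$\Sigma_S\preceq\widehat\Sigma\preceq4\Sigma_S,\qquad\text{and}\qquad|\langle G,w-m_S\rangle|\le\tfrac1n(G^\top\Sigma_SG)^{1/2}\quad\text{for all }G.$$
For $\|S\|\le dn^2$, one can sample $\rho_S$ in time polynomial in $d$, $n$ and the logarithm of the inverse total variation error [23]. The sample mean and twice the sample covariance then form an accurate pair with probability $1-\delta'$, in time $\mathrm{poly}(d,n,\log(1/\delta'))$.

> **Algorithm 1** (filtered exponential weights). Inputs: $Z_1,\dots,Z_n$, and $\lambda,M>0$ with $\lambda M\le1$.
>
> Set $S_1=0$. For $t=1,\dots,n$:
> 1. Compute a pair $(w_t,\widehat\Sigma_t)$ accurate for $S_t$, with failure probability $\delta/(3n)$.
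> 2. Take $G_t\in\partial\ell(w_t;Z_t)$ and set $\nu_t=(G_t^\top\widehat\Sigma_tG_t)^{1/2}$.
> 3. Set $a_t=I\{\nu_t\le M,\ \|G_t\|\le dnM\}$ and $S_{t+1}=S_t+\lambda a_tG_t$.
>
> Return $n^{-1}\sum_t w_t$.

Note that $\|S_t\|\le dn^2$ throughout.

### 3.2 Without limits on computation

We first record the benchmark against which tractable learners are measured.

**Proposition 1.** *Suppose $\|\ell(w;Z)\|_{L^q}\le\sigma$ on $\mathcal W$, with $1<q\le2$. Define $\lambda$ by $n(\lambda\sigma)^q=d+L$. Draw $\widehat w$ from the density on $\mathcal W$ proportional to $e^{-f}$, where $f(w)=\sum_i\min\{\lambda\ell(w;Z_i),1\}$. With probability at least $1-\delta$,*
$$R(\widehat w)-R^*\le8\sigma\Big(\frac{d+L}{n}\Big)^{1-1/q}.$$

*Proof.* Put $h=d+L$, $\xi=f-n\lambda R$ and $V=n\lambda(R-R^*)$. For $y\ge0$ we have $e^{\pm\min\{y,1\}}\le1\pm y+y^q$. Hence $\mathbf Ee^{\pm\xi(w)}\le e^h$ for every $w$.

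Let $\pi$ be the density proportional to $e^{-V}$. Convexity gives $V((w+w^*)/2)\le V(w)/2$, so $\int e^{-V/2}\le2^d\int e^{-V}$. The set $A=\{V>8h\}$ therefore has $\pi(A)\le2^de^{-4h}$.

By Jensen's inequality, the probability of $\widehat w\in A$ given the data is
$$\frac{\mathbf E_\pi[I_Ae^{-\xi}]}{\mathbf E_\pi e^{-\xi}}\le\mathbf E_\pi[I_Ae^{-\xi}]\;\mathbf E_\pi e^{\xi}.$$
A probability is at most its square root, so Cauchy–Schwarz gives $\mathbf P\{\widehat w\in A\}\le e^h\pi(A)^{1/2}\le2^{d/2}e^{-h}\le\delta$. Outside $A$, the excess risk is at most $8h/(n\lambda)$. $\square$

Truncation makes $f$ non-convex, so this does not give an efficient algorithm.

### 3.3 What tractable learners can do

We remove the parameters of Algorithm 1 by robust validation, as in [20]. Here the candidates differ in their parameters, and all are trained on the same data.

> **Algorithm 2.** Inputs: two independent samples of size $n$, and $\delta$.
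> 1. Run Algorithm 1 on the first sample for all $\lambda,M\in\{2^j:j\in\mathbb Z,\ |j|\le2n\}$ with $\lambda M\le1$.
> 2. Estimate each candidate's risk on the second sample by median of means, with failure probability $\delta'=\delta/(3(4n+1)^2)$.
> 3. Return the candidate with the smallest estimate.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $2^{-n}\le\sigma\le2^n$. Suppose that either A1$(p,\sigma)$ holds and*
$$n\ge C_0\Big(\frac{H+L}{\varepsilon^2}+\frac{HL}{\varepsilon^{p'}}\Big),$$
*or A2$(\theta,\sigma)$ holds and*
$$n\ge C_0\Big(\frac{H+L}{\varepsilon^2}+\frac{\big(H\log^{1/\theta}(e/\varepsilon)\big)^{1-\theta}L}{\varepsilon}\Big),$$
*where $C_0$ depends only on $p$ or $\theta$. Then Algorithm 2 runs in polynomial time, and $R(\widehat w)-R^*\le C\sigma\varepsilon$ with probability at least $1-\delta$.*

The proof rests on two geometric facts. Convexity bounds the local norm $\nu_t$ by an average of losses, so the filter rarely rejects. An observation that passes the filter can then affect the comparison with the optimum by at most about $HM$.

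**Lemma 3.** *Let $n\ge\max\{d,C\}$, $\|S\|\le dn^2$ and $u\in\mathcal K$. Let $(w,\widehat\Sigma)$ be accurate for $S$, and define*
$$\Phi(S)=\log\mathbf E_{v\sim\mathrm{Unif}(\mathcal K)}\,e^{\langle S,u-v\rangle}.$$
*For $G\in\mathbb R^d$ and $\nu=(G^\top\widehat\Sigma G)^{1/2}$, the following hold with absolute constants.*

*(a) $\nu\le C\,\mathbf E_{v\sim\rho_S}\langle G,v-w\rangle_+$.*

*(b) If $\lambda>0$ and $\lambda\nu\le c$, then $\Phi(S+\lambda G)-\Phi(S)\le\lambda\big(\langle G,u-w\rangle+\nu/n+C\lambda\nu^2\big)$.*

*(c) $\Phi(S)\ge-CH$, and $\langle G,u-w\rangle\le C(\Phi(S)_++H)\,\nu$.*

*Proof of Theorem 2.* Rescale so that $\sigma=1$. Let $M_0=\varepsilon^{-1/(p-1)}$ under A1. Under A2, let $M_0$ be a large constant times $\log^{1/\theta}(e/\varepsilon)$. Consider parameters
$$\frac H{n\varepsilon}\le\lambda\le\frac{2H}{n\varepsilon},\qquad M_0\le M\le2M_0,\qquad\kappa=\frac L{n\varepsilon}.$$
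For $C_0$ large, the sample size condition gives
$$\lambda M\le c,\qquad\max\{\lambda^{q-1},\ \kappa^{q-1},\ 1/n\}\le\varepsilon.\tag{2}$$
In particular $\lambda\in[1/n,1]$ and $M\in[1,n]$, so the grid contains such a pair. We analyze this run. Replace any inaccurate pair by the exact mean and covariance, which changes the run with probability at most $\delta/3$.

Let $u$ minimize $R$ on $\mathcal K$. Then $R(u)\le R((1-1/n)w^*)\le R^*+1/n$. Write $\ell_t=\ell(\cdot;Z_t)$ and $\Phi_t=\Phi(S_t)$, so that $\Phi_1=0$. Let $\mathbf E_t$ denote expectation given the past and $(w_t,\widehat\Sigma_t)$.

*The filter has small bias.* Call a non-negative variable *dominated* if it is at most $C\int\ell_t\,d\rho$, for a probability measure $\rho$ on $\mathcal W$ fixed before $Z_t$ is drawn. By Minkowski's inequality, it conditionally satisfies the same moment bounds as the loss, up to a constant.

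The subgradient inequality gives $\langle G_t,v-w_t\rangle\le\ell_t(v)$ for $v\in\mathcal W$. By Lemma 3(a), $\nu_t$ is dominated. Applying the same inequality at the points $w_t\pm e_j/n\in\mathcal W$, $j\in[d]$, shows that $\|G_t\|/(dn)$ is dominated.

The conditional probability of $a_t=0$ is therefore at most $CM^{-p}$ under A1, and at most $2\varepsilon^2$ under A2. In both cases Hölder's inequality gives
$$\mathbf E_t[(1-a_t)\ell_t(w_t)]\le C\varepsilon.\tag{3}$$

*Increments of the potential.* By Lemma 3(b), $\Phi_{t+1}-\Phi_t\le\lambda\xi_t$, where
$$\xi_t=a_t\Big(\max\{\langle G_t,u-w_t\rangle,\,-\ell_t(w_t)\}+\nu_t/n+C\lambda\nu_t^2\Big).$$
The maximum lies between $-\ell_t(w_t)$ and $\ell_t(u)-\ell_t(w_t)$. Also $a_t\lambda\nu_t\le1$. Hence $|\xi_t|$ is dominated, and $a_t\lambda\nu_t^2\le\lambda^{q-1}\nu_t^q$. By (2) and (3),
$$\mathbf E_t\xi_t\le R(u)-R(w_t)+C\varepsilon.$$

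Let $A$ be a constant to be chosen. Let $\tau$ be the first $t\le n$ with $\Phi_t>AH$, or $n+1$ if there is none. For $t<\tau$, Lemma 3(c) gives $\xi_t\le B$, where $B=C(A+1)HM$. Take $C_0$ large in terms of $A$.

- Under A1 we get $\kappa B\le1$, and we use $e^x\le1+x+|x|^q$ for $x\le1$.
- Under A2 we get $\kappa B^{1-\theta}\le c$, so $\kappa(\xi_t)_+\le c|\xi_t|^\theta$. We use $e^x\le1+x+x^2e^{x_+}$, together with $\mathbf E_t[\xi_t^2e^{c|\xi_t|^\theta}]\le C$ for small $c$.

In either case $\mathbf E_te^{\kappa\xi_t}\le1+\kappa\mathbf E_t\xi_t+C\kappa^q$. By (2), for $t<\tau$,
$$\mathbf E_te^{\kappa\xi_t}\le\exp\big(\kappa[R(u)-R(w_t)+C_1\varepsilon]\big),$$
where $C_1$ does not depend on $A$.

*The process is not stopped.* Apply Markov's inequality to the resulting stopped supermartingale. Since $\log(3/\delta)/\kappa\le2n\varepsilon$, with probability at least $1-\delta/3$,
$$\sum_{t<\tau}\big(\xi_t+R(w_t)-R(u)\big)\le(C_1+2)n\varepsilon.$$
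Set $A=2(C_1+2)$ and multiply by $\lambda$ to obtain
$$\Phi_\tau+\lambda\sum_{t<\tau}\big(R(w_t)-R(u)\big)\le AH.$$
Each summand is non-negative. Thus $\Phi_\tau\le AH$, which forces $\tau=n+1$. Now use $\Phi_{n+1}\ge-CH$ and divide by $\lambda n\ge H/\varepsilon$. By convexity, the average iterate has excess risk at most $C\varepsilon$.

*Validation.* For $1<q\le2$ and $n\ge C\log(1/\delta')$, median of means estimates $\mathbf EX$ within $C\|X\|_{L^q}(\log(1/\delta')/n)^{1-1/q}$ with probability $1-\delta'$ [7]. Here $\log(1/\delta')\le C(H+L)$. So with probability $1-\delta/3$, every candidate's risk is estimated within $C\varepsilon$, and the selected candidate has excess risk at most $C\varepsilon$. $\square$

### 3.4 What tractable learners cannot do

In this section the loss is the hinge $\ell(w;z)=\langle z,w\rangle_+$. Learners are randomized Turing machines whose running time is polynomial in the length of their input.

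**Theorem 4.** *Fix $\alpha\in(0,1)$ and one of the following cases:*

- *condition A1$(p,1)$ with rational $p>1$, and $(\zeta,\chi)=(1,p')$;*
- *condition A2$(\theta,1)$ with rational $\theta\in(0,1)$, and $(\zeta,\chi)=((1-\theta)^2/2,\ 1)$.*

*There exist $\varepsilon_0>0$ and rational polytopes $\mathcal W_s\subset\mathbb R^d$, indexed by large powers of two $s$, with $d$ a fixed power of $s$, that have the following properties.*

*(i) Linear optimization and separation over $\mathcal W_s$ take deterministic polynomial time.*

*(ii) Let $\varepsilon\le\varepsilon_0$, $\delta\le1/4$ and $n\le\mathrm{poly}(s)$ be computable in time $\mathrm{poly}(s)$, with*
$$n\le d^{\,\zeta-\alpha}\,L/\varepsilon^{\chi}.$$
*Suppose a polynomial-time learner using $n$ observations achieves $R(\widehat w)-R^*\le\varepsilon$ with probability $1-\delta$, for all large $s$ and every finitely supported $P$ on $\mathbb Q^d$ satisfying the tail condition. Then $\mathsf{NP}=\mathsf{RP}$.*

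**Proof sketch.** Each satisfying assignment of each formula is encoded as a sparse point of the polytope. Given a formula, we generate random losses that usually vanish at its sparse point, but are occasionally huge there. The true distribution makes these outliers much rarer, so the sparse point has almost zero risk. A learner with confidence $1-\delta$ must still succeed on samples in which outliers occur at the original rate. We can generate such samples without knowing the assignment.

The difficulty is that a tractable polytope must also contain many other points with large coordinates. The tail condition has to hold at all of them.

#### 3.4.1 The polytope

Fix integers $k\ge1$ and $a>b\ge1$, to be chosen later, and put
$$D=s^a,\qquad r=s^b,\qquad\gamma=\frac1{32k^2},\qquad\beta=\frac1{4k+1}.$$
Let $\mathbb F$ be the field with $s^3$ elements. All statements below are for sufficiently large $s$.

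**Lemma 5** (decodable sparse distributions). *There are distributions $\mu_\omega$ on $[D]$, for $\omega\in\{0,1\}^{2s}$, each supported on at most $s^4$ points and computable in time $\mathrm{poly}(s)$, with the following property. Given $B\subseteq[D]$, one can produce in deterministic time $\mathrm{poly}(s)$ a list containing every $\omega$ with $\mu_\omega(B)<|B|/D-\gamma^2$.*

Index the coordinates by $\mathbb F^2\times[D]^{k+1}$, so that $d=s^6D^{k+1}$. Let $\mathcal S$ be the set of probability vectors that are invariant under permutations of the last $k+1$ indices. Let $\mathcal V$ consist of those $w\in\mathcal S$ with
$$\sum_{j\in B}w(g,v,j)\ge\Big(\frac{|B|}D-\gamma^2\Big)\sum_{j\in[D]}w(g,v,j)\tag{4}$$
for all $g\in\mathbb F^2$, $v\in[D]^k$ and $B\subseteq[D]$. The uniform vector belongs to $\mathcal V$.

For $\varphi\in\{0,1\}^s$, let $\Gamma_\varphi\subset\mathbb F^2$ be the graph of the polynomial with coefficient vector $\varphi$. Two distinct graphs share fewer than $s$ of their $s^3$ points. Call $\omega=(\varphi,x)\in\{0,1\}^{2s}$ *valid* if $\varphi$ encodes a Boolean formula and $x$ is a satisfying assignment padded with zeros. Define
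$$w_\omega=\mathrm{Unif}(\Gamma_\varphi)\otimes\mu_\omega^{\otimes(k+1)},\qquad\mathcal W_s=\operatorname{conv}\big(\mathcal V\cup\{w_\omega:\omega\text{ valid}\}\big).$$
The polytope does not depend on any particular formula.

**Lemma 6.** *Part (i) of Theorem 4 holds for $\mathcal W_s$.*

#### 3.4.2 The losses

For a symmetric function $y$ on $[D]^{k+1}$, let $\operatorname{av}(y)$ be its average, and let $\bar y(v)=D^{-1}\sum_jy(v,j)$ for $v\in[D]^k$. Let $Q$ be the uniform law of $T\in[D]^r$. Define the U-statistics
$$X_T(y)=\binom rk^{-1}\sum_{|I|=k}\bar y(T_I),\qquad Y_T(y)=\binom r{k+1}^{-1}\sum_{|J|=k+1}y(T_J),$$
where $I$ and $J$ range over subsets of $[r]$.

Both have mean $\operatorname{av}(y)$, so $X_T-(1-\beta)Y_T$ has mean $\beta\operatorname{av}(y)$. The next lemma shows that this difference has almost no upper tail, even when $X_T$ has a heavy one.

**Lemma 7** (cancellation). *Let $y\ge0$ be symmetric, and suppose $D^{-1}\sum_{j\in B}y(v,j)\ge(|B|/D-\gamma^2)\bar y(v)$ for all $v$ and $B$. Then*
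$$Q\{X_T(y)-(1-\beta)Y_T(y)>4\operatorname{av}(y)\}\le e^{-cr},$$
*where $c>0$ depends only on $k$.*

Given a formula $\varphi$ and $w\in\mathcal S$, put
$$y=D^{k+1}\sum_{g\in\Gamma_\varphi}w(g,\cdot),\qquad y'=D^{k+1}\sum_{g\notin\Gamma_\varphi}w(g,\cdot),$$
so that $\operatorname{av}(y)+\operatorname{av}(y')=1$. From $(\varphi,T)$ we can compute in polynomial time a rational vector $z_T$ such that, on $\mathcal S$,
$$\langle z_T,w\rangle=X_T(y)-(1-\beta)Y_T(y)-X_T(y')+2\operatorname{av}(y').$$
Its mean is $\beta\operatorname{av}(y)+\operatorname{av}(y')$, and $X_T(y)\le D^k\operatorname{av}(y)$. Hence for all $w\in\mathcal W_s$,
$$\mathbf E_Q\,\ell(w;z_T)\ge\beta,\qquad\ell(w;z_T)\le D^k.\tag{5}$$

Call $w$ *ordinary* if $w\in\mathcal V$, or if $w=w_\omega$ for a valid $\omega$ whose first half differs from $\varphi$. Every ordinary $w$ satisfies
$$Q\{\ell(w;z_T)>4\}\le e^{-cr}.\tag{6}$$
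For $w\in\mathcal V$, sum (4) over $g\in\Gamma_\varphi$ and apply Lemma 7 to $y$. For an ordinary $w_\omega$, the two graphs share at most half their points. Then $y\le y'$ pointwise, and the loss is at most 2.

#### 3.4.3 The reduction

*Proof of Theorem 4.* Part (i) is Lemma 6. For part (ii), we use the learner to distinguish formulas with exactly one satisfying assignment from unsatisfiable ones. A bounded-error polynomial-time algorithm for this promise problem implies $\mathsf{NP}=\mathsf{RP}$ [30].

*A distribution with rare outliers.* Suppose $\varphi$ has a unique satisfying assignment $x$, and let $\omega=(\varphi,x)$. Then $\mathcal W_s$ is the convex hull of $w_\omega$ and the ordinary points. Let $N$ count the entries of $T$ in the support of $\mu_\omega$, and put $N_*=N\,I\{N\ge k\}$. Then
$$\ell(w_\omega;z_T)\le D^k\binom Nk\Big/\binom rk\le\Big(\frac{DN_*}r\Big)^k,\qquad\mathbf E_QN_*\le k\,\mathbf E_Q\binom Nk\le\eta:=\Big(\frac{rs^4}D\Big)^k.\tag{7}$$
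We choose the parameters, and a number $\Lambda\ge s$, so that
$$\Lambda\eta\to0\quad\text{and}\quad\Lambda\eta\,d^{\,\zeta-\alpha}\to0\qquad(s\to\infty).\tag{8}$$

- Under A1, take $a=k$, $b=1$ and $\Lambda=s$. Then $\Lambda\eta=s^{-(k^2-5k-1)}$ and $d=s^{k^2+k+6}$, so (8) holds for large fixed $k$.
- Under A2, take $k=1$, $b=\lceil\theta a\rceil$ and $\Lambda=(D/r)^\theta$. Then $\Lambda\eta=s^{4-(1-\theta)(a-b)}$ and $d=s^{2a+6}$, so (8) and $\Lambda\ge s$ hold for large fixed $a$.

Let $P_0$ have density proportional to $e^{-\Lambda N_*}$ with respect to $Q$. The normalizer lies in $[1-\eta,1]$, so
$$e^{-\Lambda N_*}\le\frac{dP_0}{dQ}\le2e^{-\Lambda N_*}.\tag{9}$$
Write $R_0(w)=\mathbf E_{P_0}\ell(w;z_T)$. Then $R_0(w_\omega)\le2D^ke^{-s}\to0$.

*The tail condition.* We claim that $P_0$ satisfies it with a constant scale $\sigma_0$. By convexity and Minkowski's inequality, it is enough to check $w_\omega$ and the ordinary points.

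Under A1, by (5)–(7) and (9), the loss at each of these points exceeds 4 with probability at most $2e^{-cs}$, and it never exceeds $D^k$. So $\sigma_0=5$ works.

Under A2 we have $D\le r^{1/\theta}$. An ordinary point therefore has
$$\|\ell\|_{L^j}\le4+2r^{1/\theta}e^{-cr/j}\le Cj^{1/\theta}.$$
At $w_\omega$, the loss is at most $t=DN/r$, and $\Lambda N\ge t^\theta$. Its $j$-th moment is thus at most $2\sup_{t\ge0}t^je^{-t^\theta}\le2(j/\theta)^{j/\theta}$. This proves the claim, and we may take $\sigma_0$ to be an integer.

*Scaling to accuracy $\varepsilon$.* Set $\varepsilon_0=\beta/(200\sigma_0)$. Choose powers of two $\pi\le1$ and $\kappa$ with
$$(\varepsilon/\varepsilon_0)^\chi\le\pi\le2(\varepsilon/\varepsilon_0)^\chi,\qquad\frac{\pi^{1/\chi-1}}{2\sigma_0}\le\kappa\le\frac{\pi^{1/\chi-1}}{\sigma_0}.$$
An observation is $\kappa z_T$ with probability $\pi$, and $0$ otherwise. Let $P$ be this experiment with $T\sim P_0$, and let $\widetilde Q$ be the same experiment with $T\sim Q$.

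The exponent $1/\chi-1$ equals $-1/p$ under A1 and $0$ under A2. So $P$ satisfies the tail condition with $\sigma=1$. Its risk is $\pi\kappa R_0$, and $\varepsilon/(\pi\kappa)\le\beta/100$. On data from $P$, with probability at least $1-\delta$, the learner therefore returns
$$\widehat w\in\mathcal W_s\quad\text{with}\quad R_0(\widehat w)\le\beta/50.\tag{10}$$

*Change of measure.* We cannot sample $P$, but we can sample $\widetilde Q$ from $\varphi$ alone. Under $\widetilde Q^n$, the sum of $N_*$ over the tuples drawn is at most $10n\pi\eta$ with probability at least $0.9$. On that event, (9) bounds the likelihood ratio of $\widetilde Q^n$ to $P^n$ by $\exp(10\Lambda n\pi\eta)$.

By (8) and the bound on $n$, we have $10\Lambda n\pi\eta\le L/2$. So on data from $\widetilde Q$, (10) fails with probability at most $0.1+\delta^{1/2}\le0.6$.

*The test.* Given $\varphi$, run the learner on $n$ draws from $\widetilde Q$. Draw $s$ fresh tuples from $Q$. Accept if $\widehat w\in\mathcal W_s$ and the average of $\ell(\widehat w;z_T)$ over the fresh tuples is below $\beta/2$.

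Suppose $\varphi$ is uniquely satisfiable and (10) holds. All fresh tuples have $N_*=0$ with probability at least $1-s\eta\to1$. By (9),
$$\mathbf E_Q[\ell(\widehat w;z_T)I\{N_*=0\}]\le R_0(\widehat w)\le\beta/50.$$
By Markov's inequality, the overall acceptance probability is at least $0.4\,(0.96-o(1))>1/3$.

Suppose $\varphi$ is unsatisfiable. Then $\mathcal W_s$ is the convex hull of ordinary points. By (5), (6) and convexity, the loss at every $w\in\mathcal W_s$ has mean at least $\beta$ and second moment at most 25 under $Q$. By Chebyshev's inequality, the acceptance probability is $O(1/s)$.

Repeating the test separates the two cases with bounded error. $\square$

**Remark 8** (non-linearity is essential). Suppose the losses are affine in $w$ and A1$(2,\sigma)$ holds. Cauchy–Schwarz with respect to the second moment matrix of their coefficients gives $\mathbf E\max_w\ell(w;Z)^2\le(d+1)\sigma^2$.

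Let Algorithm 1 also reject when $\max_w\ell(w;Z_t)>\sqrt d\,M$, which can be checked by linear optimization. Then (3) still holds, and the proof of Theorem 2 goes through with $B=C\sqrt d\,M$. So $n\ge C(H+\sqrt d\,L)/\varepsilon^2$ suffices. No construction with affine losses can therefore give Theorem 4. $\blacksquare$

### 3.5 Comparison of error bounds

For small $\varepsilon$ and $\delta$, every learner needs $c(d+L)/\varepsilon^2$ observations, even with bounded losses. To see this, take $\mathcal W=[0,1]^d$ and $\ell(w;(j,y))=|w_j-y|$ with $y\in\{0,1\}$. Rounding $w$ to a vertex at most doubles its excess risk, so the lower bound for agnostic classification of $d$ shattered points applies [2, Ch. 5].

The table collects the sample sizes, with $\sigma=1$ and $n_0=(d+L)/\varepsilon^2$. Constants and logarithms are omitted, and the last column assumes $\mathsf{NP}\ne\mathsf{RP}$.

| Tails | Sufficient, unlimited time | Sufficient, polynomial time | Necessary, polynomial time |
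|---|---|---|---|
| A1, $p\le2$ | $(d+L)/\varepsilon^{p'}$ | $dL/\varepsilon^{p'}$ | $d^{1-\alpha}L/\varepsilon^{p'}$ |
| A1, $p>2$ | $n_0$ | $n_0+dL/\varepsilon^{p'}$ | $n_0+d^{1-\alpha}L/\varepsilon^{p'}$ |
| A2, $\theta<1$ | $n_0$ | $n_0+d^{1-\theta}L/\varepsilon$ | $n_0+d^{(1-\theta)^2/2-\alpha}L/\varepsilon$ |
| A2, $\theta=1$ | $n_0$ | $n_0$ | $n_0$ |

Theorem 4 allows $L$ to be any polynomial in $d$. The lower bounds therefore survive if the learner is granted an extra $\mathrm{poly}(d,1/\varepsilon)$ observations.

These results also settle the status of divide and conquer under (1). Run Algorithm 1 at constant confidence on each of $O(L)$ blocks, and validate robustly as in [20]. Up to logarithms, this uses $dL/\varepsilon^{\max\{2,p'\}}$ observations. For $p\le2$, no tractable learner can save a power of $d$ on this bound. For $p>2$, Algorithm 2 does better by training on the whole sample.

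## 4 Future directions

Under A2 with $\theta<1$, we have shown that the gap is polynomial, but its exponent is only known to lie between $(1-\theta)^2/2$ and $1-\theta$.

Our lower bound is a worst-case statement over convex sets, and it separates the two kinds of learner only when $L$ is at least a small power of $d$. It would be useful to know whether a comparable gap occurs for polytopes with polynomially many facets, or for standard semidefinite constraints.

Finally, Algorithm 2 samples a log-concave density at every step, so it is polynomial-time but far from cheap. Attaining its guarantee at a cost close to that of stochastic gradient descent remains open.

## A Technical supplement

### A.1 Helper facts

**(F1)** If $V$ is a real log-concave variable with mean zero and standard deviation $\varsigma$, then $\varsigma\le C\,\mathbf EV_+$. If also $\varsigma\le c$, then $\mathbf Ee^V\le e^{C\varsigma^2}$. Both follow from the standard bound $\|V\|_{L^j}\le Cj\|V\|_{L^1}$ for log-concave variables.

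**(F2)** For integers $n_1\ge2n_2$ and any $\epsilon>0$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^{n_1}\times\{0,1\}^{O(\log(n_1/\epsilon))}\to\{0,1\}^{n_2}$ with the following property. If the first argument is uniform on a set of size at least $2^{2n_2}$, and the second is independent and uniform, then the output is within $\epsilon$ of uniform in total variation [15, Thm. 1.5].

**(F3)** Over finite fields of characteristic two, one can construct an irreducible polynomial of a given degree, and find all roots of a non-zero polynomial, in deterministic time polynomial in the degree and the logarithm of the field size [28, 4].

**(F4)** For rational polytopes whose vertices have polynomial bit length, linear optimization and separation are polynomial-time equivalent. When optimizing with a separation oracle, one can also obtain polynomially many inequalities returned by the oracle that already imply the optimal bound [13, Secs. 6.4–6.5].

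**(F5)** If a family has density $f$ among the $k$-subsets of $[r]$, then the $(k+1)$-subsets containing none of its members have density at most $(1-f)^{1+1/k}$. This is a consequence of the Kruskal–Katona theorem, due to Bollobás and Thomason [32].

**(F6)** A U-statistic of order $k$ in $r$ i.i.d. variables, with kernel in $[0,1]$, exceeds its mean by $t$ with probability at most $\exp(-2\lfloor r/k\rfloor t^2)$ [16].

### A.2 Additional proofs for section 3.3

*Proof of Lemma 3.* Let $V=\langle G,v-m_S\rangle$ with $v\sim\rho_S$. It is log-concave with mean zero, and its standard deviation satisfies $\varsigma\le\nu\le2\varsigma$.

(a) By (F1) and accuracy, $\varsigma\le C\big(\mathbf E\langle G,v-w\rangle_++\varsigma/n\big)$. For $n\ge2C$, the last term can be absorbed into the left side.

(b) We have $\Phi(S+\lambda G)-\Phi(S)=\lambda\langle G,u-m_S\rangle+\log\mathbf Ee^{-\lambda V}$. Apply accuracy to the first term and (F1) to the second.

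(c) Let $\Delta=\max_{v\in\mathcal K}\langle S,u-v\rangle\ge0$. The linear function $\langle S,\cdot\rangle$ varies by at most $O=4d^{5/2}n^2$ on $\mathcal K$. Shrink $\mathcal K$ by the factor $1/O$ toward a maximizer. This gives a set of relative volume $O^{-d}$ on which $\langle S,u-v\rangle\ge\Delta-1$. Hence
$$\Phi(S)\ge\Delta-1-d\log O\ge\Delta-CH,\tag{11}$$
which proves the first claim.

Put $t=1/(2(d+\Delta))$. For $v\sim\rho_S$, the point $v'=(1-t)v+tu$ has density at most $(1-t)^{-d}e^{t\Delta}\rho_S\le e\rho_S$. Therefore
$$t\langle G,u-m_S\rangle=\mathbf E\langle G,v'-m_S\rangle\le e\,\mathbf EV_+\le e\varsigma.$$
It follows that $\langle G,u-w\rangle\le(2e(d+\Delta)+1)\nu$. Now bound $\Delta$ by (11). $\square$

### A.3 Additional proofs for section 3.4

*Proof of Lemma 5.* The algebraic part follows Parvaresh and Vardy [27]. Fix an irreducible $E\in\mathbb F[Y]$ of degree $2s$. Identify $\omega$ with the polynomial $f$ having coefficient vector $\omega$. Set $f_i=f^{s^i}\bmod E$ for $0\le i<2a$. For $t\in\mathbb F$, define the symbol
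$$F_\omega(t)=(f_0(t),\dots,f_{2a-1}(t))\in\mathbb F^{2a}.$$
A symbol has $6\log_2D$ bits. Take $\mathrm{Ext}$ from (F2) with this input length, output set $[D]$ and error $\gamma^2/2$. It has $(\log s)^{O(1)}\le s$ seeds. Let $\mu_\omega$ be the law of $\mathrm{Ext}(F_\omega(t),U)$ for uniform $t$ and a uniform seed $U$. Its support has at most $s^4$ points.

Given $B$, call a symbol $F$ *bad* if $\mathbf P\{\mathrm{Ext}(F,U)\in B\}<|B|/D-\gamma^2/2$. There are fewer than $D^2$ bad symbols, since otherwise the uniform law on them would contradict (F2). We find them by enumerating all $D^6$ symbols.

There are $s^{2a}=D^2$ monomials in $2a$ variables with individual degrees below $s$. Linear algebra therefore gives a non-zero combination $\Psi$ of these monomials that vanishes at every bad symbol.

Suppose $\mu_\omega(B)<|B|/D-\gamma^2$. Then $F_\omega(t)$ is bad for more than $\gamma^2s^3/2$ values of $t$. The polynomial $\Psi(f_0(Y),\dots,f_{2a-1}(Y))$ vanishes at all these values and has degree below $4as^2$, so it is zero. Reducing modulo $E$ shows that $f$ is a root, in the field $\mathbb F[Y]/(E)$, of
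$$\Psi^*(X)=\Psi\big(X,X^s,\dots,X^{s^{2a-1}}\big).$$
Distinct monomials of $\Psi$ give distinct powers of $X$. So $\Psi^*$ is non-zero and has degree below $D^2$. By (F3), we can list its roots in polynomial time. $\square$

*Proof of Lemma 6.* Separation over $\mathcal V$ is easy. For each $(g,v)$, the most violated inequality (4) is obtained by taking $B$ to be the set of $j$ for which $w(g,v,j)$ is below its average over $j$.

Given a linear objective, maximize it over $\mathcal V$. By (F4), we also obtain polynomially many inequalities (4) which, together with the constraints of $\mathcal S$, imply the optimal bound.

Every $w_\omega$ lies in $\mathcal S$. If it has a larger objective value, it must violate one of these inequalities, say the one for $(g,v,B)$. Since $w_\omega$ is a product measure, this means $\mu_\omega(B)<|B|/D-\gamma^2$.

Apply Lemma 5 to each set $B$ that occurs. Discard the invalid strings, evaluate the objective at the remaining points $w_\omega$, and compare with the optimum over $\mathcal V$. This optimizes over $\mathcal W_s$ in polynomial time. All vertices have polynomial bit length, so (F4) gives separation. $\square$

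*Proof of Lemma 7.* For $v\in[D]^k$, let $B_v=\{j:y(v,j)<(1-\gamma)\bar y(v)\}$. If $\bar y(v)=0$, this set is empty. Otherwise the hypothesis with $B=B_v$ gives $(1-\gamma)|B_v|/D\ge|B_v|/D-\gamma^2$. In both cases $|B_v|/D\le\gamma$.

For $t\ge0$, let $f(t)$ be the fraction of $k$-sets $I$ with $\bar y(T_I)>t$. Let $h(t)$ be the fraction of $(k+1)$-sets $J$ with $y(T_J)>(1-\gamma)t$. Put $t_0=4\operatorname{av}(y)$, and consider two events.

1. For every $k$-set $I$, at most $2\gamma(r-k)$ indices $i\notin I$ have $T_i\in B_{T_I}$.
2. $f(t_0)\le1/2$.

Condition on $T_I$, apply Hoeffding's inequality, and take a union bound over $I$. The first event fails with probability at most $\binom rke^{-2\gamma^2(r-k)}$. By Markov's inequality $\mathbf Ef(t_0)\le1/4$, so by (F6) the second fails with probability at most $e^{-\lfloor r/k\rfloor/8}$. The sum is at most $e^{-cr}$ for large $r$. Assume that both events hold.

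Fix $t\ge t_0$ and write $f=f(t)\le1/2$. By (F5), the fraction of $(k+1)$-sets containing some $I$ with $\bar y(T_I)>t$ is at least
$$1-(1-f)^{1+1/k}\ge1-(1-f)(1-f/k)\ge\Big(1+\frac1{2k}\Big)f.$$
Such a set $I\cup\{i\}$ is counted by $h(t)$ unless $T_i\in B_{T_I}$. By the first event, the number of exceptional pairs $(I,i)$ is at most
$$2\gamma(r-k)f\binom rk=2\gamma(k+1)f\binom r{k+1}\le\frac f{8k}\binom r{k+1}.$$
Hence $h(t)\ge(1+3/(8k))f(t)$.

Since $(1-\gamma)(1+3/(8k))\ge1+1/(4k)=1/(1-\beta)$, integrating over $t$ gives
$$(1-\beta)Y_T(y)=(1-\beta)(1-\gamma)\int_0^\infty h(t)\,dt\ \ge\int_{t_0}^\infty f(t)\,dt\ \ge X_T(y)-t_0.\qquad\square$$

## References

[1] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.

[2] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

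[3] J.-Y. Audibert, O. Catoni. Linear regression through PAC-Bayesian truncation. arXiv:1010.0072.

[4] E. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.*, 1970.

[5] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

[6] C. Brownlees, E. Joly, G. Lugosi. Empirical risk minimization for heavy-tailed losses. *Ann. Statist.*, 2015.

[7] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 2013.

[8] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[9] Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra, N. Tripuraneni. Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. STOC, 2020.

[10] Y. Cherapanamjeri, D. Lee. Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306.

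[11] A. Das, D. Nagaraj, S. Pal, A. Suggala, P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. NeurIPS, 2024.

[12] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC, 2012.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] E. Gorbunov, M. Danilova, A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS, 2020.

[15] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[17] S. Hopkins, J. Li. How hard is robust mean estimation? COLT, 2019.

[18] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

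[19] S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.

[20] M. J. Holland. Better scalability under potentially heavy-tailed feedback. arXiv:2012.07346.

[21] G. Lecué, M. Lerasle, T. Mathieu. Robust classification via MOM minimization. *Machine Learning*, 2020.

[22] Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. ICLR, 2026.

[23] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.

[24] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.

[25] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

[26] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[27] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS, 2005.

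[28] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 1990.

[29] A. Ta-Shma, D. Zuckerman. Extractor codes. *IEEE Trans. Inform. Theory*, 2004.

[30] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[31] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.

[32] B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.
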